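\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{The cost of finite memory in zero-sum ergodic\\ stochastic differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In this paper we ask how much a player loses in a dissipative ergodic stochastic differential game if he has no clock and sees only the last $L$ time units of the noise and of the opponent's control. We first prove that the loss is $O(1/L)$ for Lipschitz data and a possibly degenerate diffusion. Although the state forgets exponentially fast, this order is attained by a scalar game with analytic data and additive noise. We then study one-player problems with a smooth, quadratically non-degenerate optimal feedback and a bounded noise that is elliptic on pairs of points and on tangent vectors. There the loss depends on the Lyapunov exponent $\lambda$ of the optimally controlled flow. It is exponentially small if $\lambda<0$, smaller than every power of $1/L$ if $\lambda=0$, and equal to $L^{-1-2/p_*+o(1)}$ if $\lambda>0$. Here $p_*$ is the non-trivial zero of the moment Lyapunov function and is at most the dimension $n$. As an application, we construct tracking problems in each dimension $n\ge2$ that realise every exponent larger than $1+2/n$.

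\section{Introduction}

Stochastic differential games (SDGs) with an ergodic payoff describe two opponents who steer a noisy system for an unlimited time. Over such a horizon it matters how much of the past a good strategy needs. A rule that uses only recent data needs no starting date, and it recovers from an error in these data after a fixed delay.

We consider the dynamics
\begin{equation}\label{sde}
dX_t=b(X_t,u_t,v_t)dt+\sigma(X_t,u_t,v_t)dB_t,\qquad X_0=x\in\R^n,
\end{equation}
and the average payoff
\begin{equation}\label{pay}
J(T,x,u,v)=\frac1T E\int_0^T f(X_t,u_t,v_t)dt,
\end{equation}
which Player 1 minimises with $u$ and Player 2 maximises with $v$.

Finite horizon games of this type go back to Fleming, Souganidis \cite{FS}, and ergodic games with non-degenerate noise to Borkar, Ghosh \cite{BG}. Li, Li, Li, Zhao \cite{LLLZ} studied the ergodic game for degenerate $\sigma$ under a dissipativity condition. In their setting the controls are functionals of the noise $B$, and two trajectories with the same controls approach each other exponentially fast. The system thus forgets its past, and we ask whether the players may forget it too.

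A \emph{window strategy of length $L$} applies one fixed rule to the last $L$ time units of the noise and of the opponent's control. Let $\Delta(L)$ be the smallest loss of such a strategy, compared with unrestricted play. Dissipativity suggests that $\Delta(L)$ is exponentially small. We show that this is false in general, and we identify the true rates.

Finite windows of past disturbances are a standard class of controllers for linear systems; see Goulart, Kerrigan, Maciejowski \cite{GKM} and Agarwal et al.\ \cite{A}. In \cite{A} they approximate stable linear feedbacks with an exponentially small error. Kara, Y\"uksel \cite{KY} and Leon, Kara \cite{LK} justified finite memory policies in discrete time through the stability of a filter. These results rest on a stability property of the policy or filter that is truncated. Dissipativity gives no such property, since an optimal feedback can make a contracting system chaotic. Pradhan, Y\"uksel \cite{PY} proved that smooth state feedbacks are nearly optimal for non-degenerate diffusions, but through the state such a feedback depends on noise of unbounded age. We know of no earlier sharp rate for $\Delta(L)$ in the nonlinear setting.

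Our main contributions are the following.\\
1) \emph{A general upper bound.} Under the Lipschitz and dissipativity assumptions of \cite{LLLZ} alone, $\Delta(L)\le C/L$ (Theorem \ref{th1}).\\
2) \emph{The exact exponent for one player.} Under the regularity and ellipticity assumptions (H4)--(H6) below, the loss is polynomial if and only if the optimally controlled flow has a positive Lyapunov exponent. In that case $\Delta(L)=L^{-1-2/p_*+o(1)}$ with $0<p_*\le n$ (Theorem \ref{th2}).\\
3) \emph{Sharpness.} The order $1/L$ is attained by a scalar game with additive noise and by a degenerate control problem. The exponent $1+2/n$ given by 2) cannot be improved for $n\ge2$ (Section 5). All our lower bounds remain true for a player who has a clock.

Two difficulties arise.\\
1) A player without a clock cannot restart his strategy periodically. He has to read the restart times from the noise, as in the passage from block codes to sliding-block codes by Gray, Neuhoff, Ornstein \cite{GNO}. A rule of finite range cannot in general give gaps that are bounded both above and below (see Holroyd, Schramm, Wilson \cite{HSW}). We construct bounded gaps that have all negative moments.\\
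2) A restart costs a constant amount. To do better than $1/L$, the player must pass from an old optimal trajectory to a young one at a moment when the two are close. We have to find how often this happens, and to show that no other use of the control is cheaper. For this we use the moment Lyapunov function of Arnold \cite{Ar} and its relation to the two-point motion, due on compact manifolds to Baxendale, Stroock \cite{BS}. The number $p_*$ is known in the physics literature as the correlation dimension of the flow \cite{BGH}. We prove the estimates needed on $\R^n$; the new point is that they determine the loss.

Section 2 describes the game and the window strategies. Section 3 proves the general upper bound, and Section 4 finds the exponent for one player. Section 5 contains the examples. A finite horizon strategy is constructed in the Appendix.

\section{Formulation of the SDG with window strategies}

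Let $B$ be a $d$-dimensional Brownian motion on the Wiener space, with completed filtration $(\F_t)$. Let $U,V$ be compact metric spaces, and let $\mathcal U,\mathcal V$ be the sets of progressively measurable processes with values in them. We write $\|\sigma\|^2=\mathrm{tr}(\sigma\sigma^*)$. As in \cite{LLLZ}, we always assume the following.
\begin{description}
\item[(H1)] $b,\sigma,f$ are continuous in $(u,v)$.
\item[(H2)] $b,\sigma,f$ are Lipschitz in $x$, uniformly in $(u,v)$, with constants $C_b,C_\sigma,C_f$.
\item[(H3)] For some $K>C_\sigma^2$ and all $x,y,u,v$,
$$2\langle x-y,b(x,u,v)-b(y,u,v)\rangle\le-K|x-y|^2.$$
\end{description}
In Section 4 we also assume
\begin{description}
\item[(H4)] $\sigma$ is bounded.
\end{description}
The positive constants $c,C$ may change from line to line and never depend on $L$. Put $m(x)=\sqrt{1+|x|^2}$ and $W=e^{m}$.

\begin{lemma}\label{le1}
Let $X,X'$ solve \eqref{sde} with the same controls, and let $X_0=x$. Then $e^{ct}|X_t-X'_t|^2$ is a supermartingale and $E|X_t|^2\le e^{-ct}|x|^2+C$. Under {\rm(H4)}, for every $a>0$,
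\begin{equation}\label{exp}
E\,W(X_t)^a\le C_a\exp(ae^{-ct}|x|).
\end{equation}
The constants do not depend on the controls.
\end{lemma}
\begin{proof}
The first two statements follow from It\^o's formula and (H3). Under (H4), $dm(X_t)\le(C-c\,m(X_t))dt+dM_t$ for a martingale $M$ with $d\langle M\rangle_t\le Cdt$. Hence $m(X_t)\le e^{-ct}|x|+C+\int_0^te^{-c(t-s)}dM_s$. The last integral has bounded quadratic variation, which gives \eqref{exp}.
\end{proof}

Let $H(x,p,A,u,v)=\frac12\mathrm{tr}(\sigma\sigma^*A)+\langle b,p\rangle+f$, and let $\mathcal A$ be the set of non-anticipative maps $\alpha:\mathcal V\to\mathcal U$. We use two facts from \cite[Theorems 3.1 and 3.2]{LLLZ}, in their version for the lower value. There are a constant $\rho$ and a Lipschitz viscosity solution $w$ of
\begin{equation}\label{hjbi}
\rho=\sup_{v\in V}\inf_{u\in U}H(x,Dw,D^2w,u,v),
\end{equation}
and $\inf_{\alpha\in\mathcal A}\sup_{v\in\mathcal V}J(T,x,\alpha(v),v)\to\rho$ as $T\to\infty$.

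Fix a refining sequence of finite Borel partitions of $V$ with mesh tending to zero, and list all their cells as $V_0=V,V_1,V_2,\dots$. The \emph{record} of $v\in\mathcal V$ is the continuous process
$$\mathcal R_t=\Big(\int_0^t1_{V_j}(v_s)ds,\ \int_0^t1_{V_j}(v_s)dB_s\Big)_{j\ge0}.$$
Its increments on an interval describe the noise and the control $v$ on that interval. The stochastic integrals are listed so that we need not define them path by path. If $V$ is a point, the record reduces to $(t,B_t)$.

\begin{definition}
A strategy $\alpha\in\mathcal A$ is a window strategy of length $L$ if it plays a fixed action before time $L$ and, for a Borel map $F$ with values in $U$,
$$\alpha(v)_t=F\big((\mathcal R_{t-L+s}-\mathcal R_{t-L})_{0\le s\le L}\big),\qquad t\ge L.$$
The set of these strategies is $\mathcal A_L$. If $F$ may also depend on $t$, we speak of a window strategy with a clock.
\end{definition}

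The object of this paper is the loss
\begin{equation}\label{loss}
\Delta(L)=\inf_{\alpha\in\mathcal A_L}\limsup_{T\to\infty}\sup_{v\in\mathcal V}J(T,x,\alpha(v),v)-\rho\ \ge0,\qquad L\ge1.
\end{equation}
By Lemma \ref{le1} it does not depend on $x$, so we start the game from $0$.

\begin{remark}
The window contains neither the state nor the player's own actions. Either of them would let him carry information forward for ever. We put no restriction on the complexity of $F$.
\end{remark}

\section{The upper bound for the loss of our SDGs}

We first construct restart times from the noise. For this purpose we extend $B$ to negative times. A \emph{gap} of a discrete set is a closed interval between two consecutive points.

\begin{lemma}\label{clock}
Let $\ell=L/7$. There is a stationary random set $\mathcal M\subset\R$, almost surely locally finite, such that:\\
{\rm(i)} for all $t$, the set $(\mathcal M-t)\cap[-2\ell,2\ell]$ is one fixed Borel function of $(B_{t-L+s}-B_{t-L})_{0\le s\le L}$;\\
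{\rm(ii)} almost surely, all gaps have length at most $\ell$;\\
{\rm(iii)} the length $\gamma$ of the shortest gap meeting $[0,\ell]$ satisfies $E(\ell/\gamma)^a\le C_a$ for all $a>0$.
\end{lemma}
\begin{proof}
For $r>0$ let $\xi^r_t$ be the first coordinate of $B_t-B_{t-r}$. Let $\Pi_r$ be the set of times $s$ that are the leftmost maximum point of $\xi^r$ on $[s-r,s+r]$. Distinct points of $\Pi_r$ are more than $r$ apart. For an interval $I$, the set $\Pi_r\cap I$ depends only on the increments of $B$ within distance $2r$ of $I$.

With positive probability, the maximum of $\xi^1$ on $[-1,2]$ is attained only in $(0,1)$, and then $\Pi_1$ meets $[0,1]$. Scaling and independence therefore give
\begin{equation}\label{hole}
P(\Pi_r\cap I=\emptyset)\le Ce^{-c|I|/r}.
\end{equation}

Call the points of $\Pi_{4^{-j}}$ points of level $j$, for $j\ge0$. Keep a point of level $j$ if no point of a smaller level lies within distance $2^{-j}$ of it. Let $\mathcal M_0$ be the set of kept points. Two kept points of levels at most $j$ are more than $4^{-j}$ apart.

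If a point of level $j\ge1$ is kept in $[-2,4]$, then $\Pi_{4^{1-j}}$ misses an interval of length $2^{1-j}$ around it. By \eqref{hole}, this has probability at most $C2^j\exp(-c2^j)$. So the largest level $N$ kept in $[-2,4]$ satisfies $E4^{aN}<\infty$ for all $a$. In particular, $\mathcal M_0$ is locally finite.

A discarded point of level $j$ is within $2^{-j}$ of a point of smaller level, and all points of level $0$ are kept. Hence every point of every level is within distance $\sum_{j\ge1}2^{-j}=1$ of $\mathcal M_0$. These points are dense by \eqref{hole}, so the gaps of $\mathcal M_0$ have length at most $2$.

Finally, $\mathcal M_0\cap I$ depends only on the increments within distance $3$ of $I$. Thus $\mathcal M_0+7$ has all the required properties for $L=14$. Brownian scaling gives the general case.
\end{proof}

Let $\tau_0<\tau_1<\cdots$ be the points of $\mathcal M$ in $[L,\infty)$, and put $G_k=\tau_{k+1}-\tau_k$. By (i) and (ii), each $\tau_k$ is a stopping time, and $G_k,G_{k+1}$ are $\F_{\tau_k}$-measurable. The interval $[0,\ell]$ contains at most $1+\ell/\gamma$ points of $\mathcal M$. So (iii) gives, for $t\in\R$, $a\ge0$ and $T\ge L$,
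\begin{equation}\label{count}
E\big[\#(\mathcal M\cap[t,t+\ell])^2\big]\le C,\qquad E\sum_{\tau_k\le T}G_k^{-a}\le C_aTL^{-1-a}.
\end{equation}

\begin{theorem}\label{th1}
Under {\rm(H1)--(H3)}, we have $\Delta(L)\le C/L$ for all $L\ge1$.
\end{theorem}
\begin{proof}
Let $\alpha_N$ be the strategies of Lemma \ref{app} in the Appendix, and let $N_k$ be the integer part of $G_k$. On $[\tau_k,\tau_k+N_k)$, Player 1 applies $\alpha_{N_k}$ to the record restarted at $\tau_k$. On the rest of the gap he plays a fixed action. On $[L,\tau_0)$ he follows the same rule with the preceding point of $\mathcal M$. By Lemma \ref{clock}, this is a window strategy of length $L$.

Fix $v\in\mathcal V$ and condition on $\F_{\tau_k}$. Then $G_k$ is a constant, and the shifted $v$ is an admissible control for the shifted Brownian motion. Compare $X$ with the solution that has the same controls and starts from $0$ at time $\tau_k$. Lemmas \ref{le1} and \ref{app} give
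$$E\Big[\int_{\tau_k}^{\tau_{k+1}}(f(X_t,u_t,v_t)-\rho)dt\,\Big|\,\F_{\tau_k}\Big]\le C(1+|X_{\tau_k}|).$$
For $t\ge L$, the set $\mathcal M\cap[t,t+\ell]$ is $\F_t$-measurable. By Lemma \ref{le1}, \eqref{count} and the Cauchy--Schwarz inequality,
$$E\sum_{\tau_k\in[t,t+\ell]}(1+|X_{\tau_k}|)\le CE\big[\#(\mathcal M\cap[t,t+\ell])\,(1+|X_t|)\big]\le C.$$
We sum over the gaps that start before $T$. Their union differs from $[0,T]$ only inside $[0,2L]\cup[T,T+L]$. Hence $T(J-\rho)\le CT/L+CL$, uniformly in $v$. Dividing by $T$ and letting $T\to\infty$ completes the proof.
\end{proof}

\begin{remark}
Exchanging the players gives the same bound for Player 2, with $\inf_u\sup_v$ in \eqref{hjbi}. Under the Isaacs condition the two equations coincide. Each player then guarantees $\rho$ up to $C/L$ with a window strategy.
\end{remark}

\section{The exact exponent of the loss for one player}

In this section $V$ is a point and we omit $v$. Besides (H1)--(H4), we assume that there is a regular optimal feedback.
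\begin{description}
\item[(H5)] $U$ lies in a Euclidean space, and $b,\sigma$ are Lipschitz in $(x,u)$. Equation \eqref{hjbi} has a Lipschitz solution $w\in C^2$, and there is a Lipschitz map $g:\R^n\to U$ with
$$c|u-g(x)|^2\le H(x,Dw(x),D^2w(x),u)-\rho\le C|u-g(x)|^2.$$
\item[(H6)] The functions $\bar b(x)=b(x,g(x))$ and $\bar\sigma(x)=\sigma(x,g(x))$ are $C^\infty$, and:\\
(a) for some $c_0>0$, all $x,y_1,y_2\in\R^n$ and all unit vectors $z$,
$$|\bar\sigma(x)^*y_1+(D\bar\sigma(x)z)^*y_2|^2\ge c_0(|y_1|^2+|y_2|^2);$$
(b) if $x\ne x'$ and $\bar\sigma(x)^*y_1+\bar\sigma(x')^*y_2=0$, then $y_1=y_2=0$.
\end{description}

\begin{remark}
Let $b=b_0(x)+u$, $\sigma=\sigma(x)$ and $f=f_0(x)+\frac12|u|^2$. Then {\rm(H5)} holds with $g=-Dw$ whenever $w\in C^2$ has a bounded Hessian and $U$ contains the range of $-Dw$. Conditions {\rm(a)} and {\rm(b)} say that the noise is elliptic on tangent vectors and on pairs of points. They exclude additive noise. Examples are given in Section 5.
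\end{remark}

For a control $u$, put $\tilde u_t=u_t-g(X_t)$. It\^o's formula for $w(X_t)$ shows that
\begin{equation}\label{regret}
c\,E\int_0^T|\tilde u_t|^2dt-C\le T\big(J(T,0,u)-\rho\big)\le C\,E\int_0^T|\tilde u_t|^2dt+C.
\end{equation}

The closed loop equation $dY=\bar b(Y)dt+\bar\sigma(Y)dB$ has smooth Lipschitz coefficients. It therefore generates a flow $\phi_t$ of smooth injective maps \cite[Chapter 4]{Ku}. We write
$$Y_t=\phi_t(x),\quad Y'_t=\phi_t(x'),\quad r_t=|Y_t-Y'_t|,\quad Z_t=D\phi_t(x)z,\quad |z|=1.$$
The moment bounds of Lemma \ref{le1} apply to $Y$. The contraction does not apply to $r_t$, since $Y$ and $Y'$ use different controls. We shall use three elementary facts.
\begin{description}
\item[(F1)] For every real $q$, both $E|Z_t|^q$ and $E(r_t/r_0)^q$ are at most $e^{C_qt}$. This follows from It\^o's formula and the Lipschitz bounds.
\item[(F2)] Fix $T,R$ and let $x'=x+r_0z$. As $r_0\to0$, we have $r_T/r_0\to|Z_T|$ almost surely, uniformly in $|x|\le R$ and $|z|=1$. By (F1), all real powers converge in $L^1$ with the same uniformity.
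\item[(F3)] Let $O\subset\R^{2n}$ be open and meet the diagonal, and let $T>0$. Then $P((Y_T,Y'_T)\in O)$ is bounded below on bounded sets of $(x,x')$. Indeed, it is lower semicontinuous, and it is positive because the pair is an elliptic diffusion off the diagonal by (b), and on it by (a).
\end{description}

\begin{lemma}\label{mom}
For $p\ge0$, the limit
\begin{equation}\label{Lam}
\Lambda(p)=\lim_{t\to\infty}\frac1t\log E|Z_t|^{-p}
\end{equation}
exists and does not depend on $(x,z)$. Moreover:\\
{\rm(i)} $\Lambda(p)=\lim t^{-1}\log a_t$, where $a_t=\sup_{x,z}W(x)^{-1}E[W(Y_t)|Z_t|^{-p}]$;\\
{\rm(ii)} for all large $R$ and all $\eta>0$, there are arbitrarily large $T$ with
$$\inf_{|x|\le R,\,|z|=1}E\big[|Z_T|^{-p};|Y_T|<R\big]\ge e^{(\Lambda(p)-\eta)T};$$
{\rm(iii)} $\Lambda$ is strictly convex, $\Lambda(0)=0$ and $\Lambda(n)\ge0$.
\end{lemma}
\begin{proof}
By (F1) and \eqref{exp}, $e^{-Ct}\le a_t\le Ce^{Ct}$. By the Markov property, $a_t$ is submultiplicative. We take (i) as the definition of $\Lambda=\Lambda(p)$ and prove the other statements.

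Let $Q\varphi(x,z)=E[|Z_1|^{-p}\varphi(Y_1,Z_1/|Z_1|)]$, $\theta=e^{\Lambda-1}$ and $1_R=1_{\{|x|<R\}}$. The Cauchy--Schwarz inequality gives $QW\le C\exp(e^{-c}|x|)$. So $QW\le\theta W+C_R1_R$ for all large $R$, and
$$Q^NW\le\theta^NW+C_R\sum_{j<N}\theta^{N-1-j}Q^j1_R.$$
Put $b_j=\sup_{|x|\le R,|z|=1}Q^j1_R$. Treating $|x|<R$ and $|x|\ge R$ separately, we get by induction that $Q^j1_R\le W\max_{i\le j}\theta^{j-i}b_i$. Since $\theta<e^\Lambda$, these two bounds force $\limsup j^{-1}\log b_j\ge\Lambda$.

By (a), the generator $\mathcal G$ of $(Y,Z)$ is elliptic on $\R^n\times(\R^n\setminus\{0\})$. The function $E[|Z_t|^{-p};|Y_t|<R]$ of $(t,x,z)$ is a non-negative solution of its Kolmogorov equation, and it is even in $z$. The parabolic Harnack inequality \cite{KS} gives $Q^{j+1}1_R\ge c_Rb_j$ for $|x|\le R$ and $j\ge1$. This proves (ii).

Iterating (ii), and using (F1) with Jensen's inequality on the last incomplete interval, we see that the lower limit in \eqref{Lam} is at least $\Lambda$. The upper limit is at most $\Lambda$ because $W\ge1$.

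For (iii), note that $\mathcal G-\frac{c_0}4\langle z,D_z\rangle^2$ is still elliptic by (a), and that it commutes with dilations of $z$. Let $(\hat Y,\hat Z)$ be its diffusion and let $\beta$ be an independent scalar Brownian motion. Then $(\hat Y,e^{\sqrt{c_0/2}\,\beta}\hat Z)$ has generator $\mathcal G$. Hence $\Lambda(p)-c_0p^2/4=\lim t^{-1}\log E|\hat Z_t|^{-p}$ is convex, and $\Lambda$ is strictly convex.

Finally, for an invertible matrix $M$, the average of $|Mz|^{-n}$ over the unit sphere is $|\det M|^{-1}$. Let $A_t=\{x:|x|\le1,\ |\phi_t(x)|\le R\}$. For large $R$, Lemma \ref{le1} gives $E|A_t|\ge c$ for all $t$. Injectivity gives $\int_{A_t}|\det D\phi_t|\le CR^n$. By the Cauchy--Schwarz inequality,
$$E\int_{A_t}|\det D\phi_t|^{-1}dx\ge cR^{-n}E|A_t|^2\ge c.$$
Thus $a_t\ge c$ when $p=n$, so $\Lambda(n)\ge0$.
\end{proof}

By (iii), the number
$$p_*=\max\{p\ge0:\Lambda(p)\le0\}$$
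lies in $[0,n]$. We have $\Lambda<0$ on $(0,p_*)$ and $\Lambda>0$ on $(p_*,\infty)$.

\begin{lemma}\label{lyap}
The Lyapunov exponent $\lambda=\lim t^{-1}\log|Z_t|$ exists almost surely and is a constant independent of $(x,z)$. We have $p_*>0$ if and only if $\lambda>0$. If $\lambda\ne0$ has sign $s$, then for some $\theta>0$ and arbitrarily large $T$,
\begin{equation}\label{small}
E\big[W(Y_T)^\theta|Z_T|^{-s\theta}\big]\le\tfrac14W(x)^\theta\qquad\text{for all }x,z.
\end{equation}
\end{lemma}
\begin{proof}
The pair formed by $Y$ and the line through $Z$ is an elliptic diffusion on a connected manifold, with Lyapunov function $m$. It is therefore ergodic from every starting point, with a unique invariant probability $\nu$. The drift $q_0$ of $\log|Z|$ is a bounded continuous function of this pair, and its diffusion coefficient is bounded. So the limit exists, also in $L^1$, and $\lambda=\int q_0\,d\nu$. Jensen's inequality gives $\Lambda(p)\ge-p\lambda$. Hence $p_*>0$ implies $\lambda>0$.

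Let $\lambda\neq0$ and $\zeta_t=m(Y_t)-s\log|Z_t|$. The drift $q$ of $\zeta$ is continuous, tends to $-\infty$ as $|x|\to\infty$, and satisfies $\int q\,d\nu=-|\lambda|$. Choose $N>0$ such that $q_N=\max(q,-N)$ has negative mean under $\nu$.

Consider the mean occupation measures on $[0,T]$, with $T\to\infty$ and arbitrary starting points. Any vague limit is infinitesimally invariant, so it equals $a\nu$ with $a\in[0,1]$ \cite[Theorem 4.9.17]{EK}. Since $q_N+N$ has compact support, the integrals of $q_N$ converge to $a\int q_Nd\nu-(1-a)N<0$. Hence, for some $T_0$, we have $E\int_0^{T_0}q_Ndt\le-1$ from every starting point.

So $\zeta_{T_0}-\zeta_0\le\Xi$, where $\Xi$ is the sum of $\int_0^{T_0}q_Ndt$ and the martingale part, $E\Xi\le-1$ and $Ee^{|\Xi|}\le C$. For small $\theta$ this gives $Ee^{\theta\Xi}\le1-\theta/2$. Iteration yields \eqref{small}. If $\lambda>0$, it also yields $\Lambda(\theta)<0$, so $p_*>0$.
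\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{th2}
Let $V$ be a point and let {\rm(H1)--(H6)} hold.\\
{\rm(i)} If $\lambda<0$, then $\Delta(L)\le Ce^{-cL}$.\\
{\rm(ii)} If $\lambda=0$, then $\Delta(L)\le C_aL^{-a}$ for every $a>0$.\\
{\rm(iii)} If $\lambda>0$, then
$$\lim_{L\to\infty}\frac{\log\Delta(L)}{\log L}=-1-\frac2{p_*}.$$
The limit is the same for window strategies with a clock.

In all three cases, $\Delta(L)\le L^{-1-2/n+o(1)}$.
\end{theorem}

The exponent can be read as follows. Two optimal trajectories come within distance $\ve$ about once in $\ve^{-p_*}$ time units. Passing from one to the other then costs $\ve^2$, and this has to be done once per window. The next two propositions are the precise forms of the first assertion.

\begin{proposition}\label{meet}
Let $Y,Y'$ be closed loop solutions started from $0$ at times $-t_0\le0$ and $0$. The following hold with constants independent of $t_0$.\\
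{\rm(i)} Let $q>p_*$. For $G>0$ put $S=G\wedge\inf\{t\ge0:r_t\le G^{-1/q}\}$. Then $Er_S^2\le C_qG^{-2/q}$.\\
{\rm(ii)} If $\lambda<0$, then $Er_t^2\le Ce^{-ct}$.
\end{proposition}
\begin{proof}
(i) Fix $p\in(p_*,q)$. Since $\Lambda(p)>0$, there are $R,T$ for which the infimum in Lemma \ref{mom}(ii) is at least $4$. By (F1) and (F2), there are $A\ge1$ and $\delta>0$ such that, from any pair with $|x|<R$ and $0<r_0\le\delta$,
$$E\big[\min(r_T^{-p},Ar_0^{-p});|Y_T|<R\big]\ge2r_0^{-p}.$$
For small $\ve>0$ define
$$\Phi(x,x')=1_{\{|x|<R\}}\big(\min(|x-x'|^{-p},A\ve^{-p})-\delta^{-p}\big)^+.$$
If $r_0>\ve$ and $\Phi(x,x')>0$, then $E\Phi(Y_T,Y'_T)\ge2r_0^{-p}-\delta^{-p}\ge2\Phi(x,x')$. Hence $2^{-k}\Phi(Y_{kT},Y'_{kT})$, stopped at the first $k$ with $r_{kT}\le\ve$, is a submartingale. Starting from $|x|<R$ and $\ve<r_0<\delta/2$, we get
$$c\le A\ve^{-p}\Big(P\big(\min_{k\le N}r_{kT}\le\ve\big)+2^{-N}\Big).$$
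Taking $N$ of order $\log(1/\ve)$ shows that the probability is at least $c\ve^p$.

Now let $|x|,|x'|\le1/\ve$. By Lemma \ref{le1}, after a time $C\log(1/\ve)$ both points lie in a fixed ball with probability at least $1/2$. By (F3), the pair then enters $\{|x|<R,\ |x-x'|<\delta/2\}$ in unit time with probability at least $c$. So it comes within distance $\ve$ before a time $T_\ve=C\log(1/\ve)$ with probability at least $c\ve^p$.

We repeat this trial at the multiples of $T_\ve$. By \eqref{exp}, each trial starts outside $\{|x|,|x'|\le1/\ve\}$ with probability at most $Ce^{-1/\ve}$. Therefore
$$P\big(\min_{t\le G}r_t>\ve\big)\le(1-c\ve^p)^{\lfloor G/T_\ve\rfloor}+CGe^{-1/\ve}.$$
For $\ve=G^{-1/q}$, the right side decays faster than every power of $G$. Since $Er_G^4\le C$, the claim follows for large $G$ by the Cauchy--Schwarz inequality. For bounded $G$ it follows from $r_S^2\le G^{-2/q}+r_G^2$.

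(ii) Take $\theta,T$ from \eqref{small}, with $T$ large. Then, for some $\delta>0$,
$$E[W(Y_T)^\theta r_T^\theta]\le\tfrac12W(x)^\theta r_0^\theta\qquad\text{if }r_0\le\delta.$$
For large $|x|$ this follows from (F1) and \eqref{exp}, and for bounded $|x|$ from (F2).

We now use the weighting argument of \cite{HMS}. Put
$$h=\min\{1,(W(x)|x-x'|/\delta)^\theta\},\qquad \Gamma=|x|^2+|x'|^2,$$
and let $P_T$ be the transition operator of the pair. Where $h<1$ we have $P_Th\le h/2$. Also $P_T\Gamma\le\Gamma/2+C_1$, and $P_Th\le1-c$ on $\{\Gamma\le4C_1\}$ by (F3). For $\eta>0$,
$$P_T\sqrt{h(1+\eta\Gamma)}\le\sqrt{P_Th\,(1+\eta\Gamma/2+\eta C_1)}.$$
Fix $\eta$ small. In each of the three regions $\{h<1\}$, $\{h=1,\Gamma\le4C_1\}$ and $\{h=1,\Gamma>4C_1\}$, the right side is at most $(1-c')\sqrt{h(1+\eta\Gamma)}$ for some $c'>0$.

So $E\min(1,r_{kT}^\theta)$ decays exponentially in $k$. The bound $Er_t^4\le C$ extends this to $Er_{kT}^2$, and (F1) extends it to all times.
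\end{proof}

The next inequality is of the type used in \cite{BS,BBP} to keep two trajectories apart.

\begin{proposition}\label{repel}
Let $0<p<p_*$ and $\Psi(x,x')=W(x)|x-x'|^{-p}$. For every $\eta>0$ there are $T,C$ such that $E\Psi(Y_T,Y'_T)\le\eta\Psi(x,x')+C$ for all $x\ne x'$.
\end{proposition}
\begin{proof}
By Lemma \ref{mom}(i), choose $T$ with $a_T\le\eta/2$. By (F1) and \eqref{exp},
$$E\Psi(Y_T,Y'_T)\le C_T\exp(e^{-cT}|x|)\,r_0^{-p}.$$
This is at most $\eta\Psi(x,x')$ when $|x|\ge R$, for a large $R$. For $|x|\le R$ and $r_0$ below some $\delta$, the same bound follows from (F2). For $|x|\le R$ and $r_0\ge\delta$, the displayed quantity is bounded.
\end{proof}

We give the proof of Theorem \ref{th2}.

\begin{proof}
\textbf{Step 1.} We show that $\Delta(L)\le C_qL^{-1-2/q}$ for every $q>p_*$.

Let $Y^k$ be the closed loop solution started from $0$ at time $\tau_k$. For $k\ge1$ put
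$$s_k=\tau_{k+1}\wedge\inf\big\{t\ge\tau_k:|Y^k_t-Y^{k-1}_t|\le G_k^{-1/q}\big\},$$
and play $u_t=g(Y^k_t)$ for $t\in[s_k,s_{k+1})$. On $[L,s_1)$ use the same rule with the preceding points of $\mathcal M$.

At a time $t\in[\tau_k,\tau_{k+1})$, the rule needs the positions of $\tau_{k-1},\tau_k,\tau_{k+1}$ relative to $t$, and the increments of $B$ since $\tau_{k-1}\ge t-2\ell$. So it is a window strategy of length $L$.

Since $G_{k-1}$ and $G_k$ are $\F_{\tau_{k-1}}$-measurable, Proposition \ref{meet}(i) gives
\begin{equation}\label{jump}
E\big[|Y^k_{s_k}-Y^{k-1}_{s_k}|^2\,\big|\,\F_{\tau_{k-1}}\big]\le CG_k^{-2/q}.
\end{equation}
Let $X^0=X$ be the true state. For $k\ge1$, let $X^k$ solve \eqref{sde} on $[s_k,\infty)$ with the control $u$, starting from $Y^k_{s_k}$. Then $X^k=Y^k$ on $[s_k,s_{k+1}]$. Put $\delta^k=X^k-X^{k-1}$. For $k\ge2$, its initial value $\delta^k_{s_k}$ is the jump in \eqref{jump}, and $E|\delta^1_{s_1}|^2<\infty$.

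Let $c$ be the contraction rate in Lemma \ref{le1}. For $t\ge s_1$ we have $|\tilde u_t|\le C\sum_{s_k\le t}|\delta^k_t|$, and hence
$$|\tilde u_t|^2\le CA_t\sum_{s_k\le t}e^{c(t-s_k)/2}|\delta^k_t|^2,\qquad A_t=\sum_{s_k\le t}e^{-c(t-s_k)/2}.$$

We first bound $A_t$. Each $s_k$ lies in the gap $[\tau_k,\tau_{k+1}]$, so the terms with $G_k\ge1$ add up to at most a constant $C_1$. By Lemma \ref{clock}(iii), the expected number of gaps shorter than $1$ that meet a given unit interval is at most $C_aL^{-a}$, for every $a$. Markov's inequality gives $P(A_t>C_1+1)\le C_aL^{-a}$.

Next, $X^k$ and $X^{k-1}$ have the same control, so Lemma \ref{le1} gives
$$E\Big[\int_{s_k}^\infty e^{c(t-s_k)/2}|\delta^k_t|^2dt\,\Big|\,\F_{s_k}\Big]\le C|\delta^k_{s_k}|^2.$$
Recall that $\tilde u$ is bounded. Using \eqref{jump} and \eqref{count}, we obtain
$$\limsup_{T\to\infty}\frac1TE\int_0^T|\tilde u_t|^2dt\le C_aL^{-a}+CL^{-1-2/q}.$$
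By \eqref{regret}, this proves the claim. It gives (ii), the upper bound in (iii), and the last assertion of the theorem.

\medskip
\noindent\textbf{Step 2.} We prove the lower bound in (iii). Fix $p\in(0,p_*)$, and let $u$ come from any window strategy of length $L$ with a clock. We show that, for large $L$ and every $s\ge1$,
\begin{equation}\label{low}
\mathcal E:=E\int_{s-1}^{s+3L}|\tilde u_t|^2dt\ge cL^{-2/p}.
\end{equation}
By \eqref{regret}, the loss is then at least $cL^{-1-2/p}$, and letting $p\uparrow p_*$ proves (iii). We may suppose that $\mathcal E$ is smaller than a fixed small constant.

We resample the past, a classical coupling (see \cite{Wu}). Let $B'$ be a Brownian motion that is independent of $B$ on $[0,s]$ and has the same increments afterwards. Let $(X',u')$ be the state and control that the same strategy produces from $B'$. Then $X_s,X'_s$ are independent with the same law, and $u_t=u'_t$ for $t\ge s+L$. By Lemma \ref{le1},
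\begin{equation}\label{merged}
E|X_t-X'_t|^2\le Ce^{-cL},\qquad t\ge s+2L.
\end{equation}
Thus the strategy makes two independent states merge. We bound the price of this from below.

Let $Y$ be the closed loop solution started from $X_t$ at time $t$. Gronwall's lemma gives
\begin{equation}\label{gron}
E|X_{t+T}-Y_{t+T}|^2\le C_TE\int_t^{t+T}|\tilde u_r|^2dr.
\end{equation}
For $\ve\in(0,1)$ put $\Theta=\min(1,\ve^p\Psi)$, with $\Theta=1$ on the diagonal. Take $T$ from Proposition \ref{repel} with $\eta=2^{-p}/3$. Let $t_j=s+jT$ and $\Theta_j=\Theta(X_{t_j},X'_{t_j})$.

Let $(y,y')$ be the position at time $t_{j+1}$ of the closed loop pair started from $(X_{t_j},X'_{t_j})$. Suppose that $y,y'$ are within $\ve/4$ of $X_{t_{j+1}},X'_{t_{j+1}}$, respectively. Then
$$\Theta_{j+1}\le\min\{1,\ 3\cdot2^p\ve^p\Psi(y,y')\}.$$
Indeed, the right side equals $1$ if $|y-y'|\le\ve$. Otherwise the true distance is at least $|y-y'|/2$, and $W$ changes by a factor less than $3$.

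By Proposition \ref{repel}, the conditional mean of the right side at time $t_j$ is at most $\Theta_j+C\ve^p$. We bound the probability of the complementary event by \eqref{gron} and Chebyshev's inequality. The two copies have the same law, so
\begin{equation}\label{step}
E\Theta_{j+1}\le E\Theta_j+C\ve^p+C\ve^{-2}E\int_{t_j}^{t_{j+1}}|\tilde u_t|^2dt.
\end{equation}

Next we estimate $E\Theta_0$. Let $Y$ be the closed loop solution started from $X_{s-1}$ at time $s-1$. Its time-one transition density is bounded on compact sets by ellipticity, and the second moments of $X_{s-1}$ and $Y_s$ are bounded. So there is $\delta>0$, independent of $s$ and of the strategy, with $P(|Y_s-y|\le2\delta)\le1/8$ for all $y$.

Since $\mathcal E$ is small, \eqref{gron} gives $P(|X_s-y|\le\delta)\le1/4$ for all $y$. By independence and \eqref{exp},
$$E\Theta_0\le\tfrac14+C(\ve/\delta)^p\le\tfrac12$$
for small $\ve$.

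Finally, take $\ve=c_1L^{-1/p}$ and choose $N$ with $t_N\in[s+2L,s+3L]$. For large $L$, \eqref{merged} gives $E\Theta_N\ge P(|X_{t_N}-X'_{t_N}|\le\ve)\ge3/4$. Summing \eqref{step} over $j<N$, we get
$$\tfrac14\le Cc_1^p+C\ve^{-2}\mathcal E.$$
A small fixed $c_1$ yields \eqref{low}.

\medskip
\noindent\textbf{Step 3.} We prove (i). Let $\hat Y_t$ be the position at time $t$ of the closed loop solution started from $0$ at time $t-L$. Play $u_t=g(\hat Y_t)$, and put $Y_t=\phi_t(0)$. Proposition \ref{meet}(ii) gives $E|u_t-g(Y_t)|^2\le Ce^{-cL}$ for $t\ge L$. By (H3), (H5) and Young's inequality,
$$\frac d{dt}E|X_t-Y_t|^2\le-cE|X_t-Y_t|^2+CE|u_t-g(Y_t)|^2.$$
Hence $\limsup_{t\to\infty}E|\tilde u_t|^2\le Ce^{-cL}$, and \eqref{regret} completes the proof.
\end{proof}

\section{Application in tracking problems with long-run average cost}

We now show that the rates above are attained. In each example Player 1 pays for the distance between his action and a function of the state.

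\begin{theorem}\label{th3}
The following two problems satisfy {\rm(H1)--(H4)} and the Isaacs condition, and have $\rho=0$. In both, $c/L\le\Delta(L)\le C/L$, and the lower bound also holds with a clock.\\
{\rm(i)} Let $n=d=1$, let $U$ be the closed unit disc in $\mathbb C=\R^2$, and let $V=U\times[-10,10]$. For $v=(v^1,v^2)$,
$$dX=(-X+2\langle u,v^1\rangle+v^2)dt+dB,\qquad f=|u-e^{ix}|^2.$$
{\rm(ii)} Let $n=2$, $d=1$, let $U$ be the unit circle in $\mathbb C$, and let $V$ be a point. Take
$$dX=(-X+u/2)dt+iu\,dB,\qquad f=|u-x|.$$
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{th1}.

(i) The Hamiltonian is convex in $u$ and affine in $v$, so the Isaacs condition holds. The pair $(\rho,w)=(0,0)$ solves \eqref{hjbi}.

Let $dO=-O\,dt+dB$ with $O_0=0$, and put $y=X-O$, so that $|y|\le12$. Player 2 always plays $v^1=ie^{iO}$. Then $\langle e^{iX},v^1\rangle=\sin y$. Put $\beta(y)=2\sin y-y$. While $v^2=0$,
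$$f\ge\tfrac14(\dot y-\beta(y))^2\ge-\beta(y)\dot y.$$
So a passage of $y$ from $1$ to $1/2$, or from $-1$ to $-1/2$, costs at least $\int_{1/2}^1\beta(y)dy>1/4$.

Fix a window strategy, and divide time into blocks of length $L+7$. Given the earlier blocks, compare two continuations of Player 2. He plays $v^2=+10$ or $v^2=-10$ during the first three time units of the block, and $v^2=0$ afterwards. After these three units, the corresponding paths satisfy $\pm y^\pm\ge8-20e^{-3}>1$.

During the last four units the two windows coincide, and so do the actions of Player 1. At the end of the block, therefore, $|y^+-y^-|\le24e^{-4}<1$. Hence at least one of the two passages has occurred, almost surely. One of the two signs thus gives an expected cost of at least $1/8$ on the block. Choosing the signs inductively, we obtain a loss of at least $1/(8(L+7))$.

(ii) From $x=1$, the control $u=e^{iB}$ gives $X=u$, so $\rho=0$. For any control put $\tilde u=u-X$. It\^o's formula gives
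$$d(e^{-iB}X)=e^{-iB}\big(\tfrac32\tilde u\,dt+i\tilde u\,dB\big).$$
Let $t'=t+L+2$. We integrate over $[t,t']$, multiply by $\bar u_te^{iB_t}$ and take expectations. This gives
$$\big|1-E[\bar u_te^{-i(B_{t'}-B_t)}u_{t'}]\big|\le E|\tilde u_t|+E|\tilde u_{t'}|+\frac32\int_t^{t'}E|\tilde u_s|ds.$$
For a window strategy, $B_{t+2}-B_t$ is independent of $(u_t,u_{t'},B_{t'}-B_{t+2})$. So the left side is at least $1-e^{-1}$. Averaging over $t$, we obtain a loss of at least $(1-e^{-1})/(\frac32L+5)$.
\end{proof}

\begin{theorem}\label{th4}
Let $n\ge2$, and consider one-player problems satisfying {\rm(H1)--(H6)}.\\
{\rm(i)} For every $a>1+2/n$, there is such a problem with $\Delta(L)=L^{-a+o(1)}$.\\
{\rm(ii)} For every $a>1+2/n$, there is such a problem with uncontrolled $\sigma$ and $\Delta(L)\ge L^{-a}$ for all large $L$.
\end{theorem}
\begin{proof}
We use a version of an incompressible isotropic flow \cite{LJ} with finitely many modes. Let $(\zeta,\xi)$ be a uniformly distributed orthonormal pair in $\R^n$. By Carath\'eodory's theorem, there are finitely many orthonormal pairs $(\zeta_j,\xi_j)$ and weights $\mu_j>0$ such that
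$$N(y,z):=\sum_j\mu_j\langle\zeta_j,y\rangle^2\langle\xi_j,z\rangle^2=E\big[\langle\zeta,y\rangle^2\langle\xi,z\rangle^2\big]\qquad\text{for all }y,z.$$
This form is positive when $y,z\ne0$. Let the columns of $\sigma_0(x)$ be those of the identity matrix, together with
$$\sqrt{\mu_j}\,\zeta_j\cos(\omega\langle\xi_j,x\rangle),\qquad\sqrt{\mu_j}\,\zeta_j\sin(\omega\langle\xi_j,x\rangle),\qquad\omega\in\{1,\sqrt2\}.$$

We check (H6). The cross terms of the sines and cosines cancel, so $\sigma_0(D\sigma_0z)^*=0$ and
$$|\sigma_0^*y_1+(D\sigma_0z)^*y_2|^2\ge|y_1|^2+3N(y_2,z).$$
This is (a). In (b), the constant columns force $y_2=-y_1$. Since $\sqrt2$ is irrational, the other columns force $\langle\zeta_j,y_1\rangle\langle\xi_j,x-x'\rangle=0$ for all $j$. So $N(y_1,x-x')=0$ and $y_1=0$.

For a unit vector $z$, the matrix $(D\sigma_0z)(D\sigma_0z)^*$ has trace $3/n$, and its quadratic form at $z$ equals $3/(n(n+2))$. Therefore, when $\bar\sigma=\sigma_0$,
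\begin{equation}\label{gen}
\mathcal G|z|^{-p}=-\Big(\gamma(p)+p\frac{\langle D\bar b(x)z,z\rangle}{|z|^2}\Big)|z|^{-p},\qquad\gamma(p)=\frac{3p(n-p)}{2n(n+2)}.
\end{equation}

(i) Let $U$ be a closed ball of matrices containing the range of $\sigma_0$. For $k>0$ take $b=-kx$, $\sigma=u$ and $f=\|u-\sigma_0(x)\|^2$. All assumptions hold with $\rho=0$, $w=0$ and $g=\sigma_0$. By \eqref{gen}, $\Lambda(p)=kp-\gamma(p)$, so
$$p_*=\big(n-\tfrac23n(n+2)k\big)^+.$$
This takes every value in $(0,n)$, and Theorem \ref{th2} applies.

(ii) Fix $p\in(0,n)$ with $1+2/p<a$, and write $\gamma=\gamma(p)$. Choose $\kappa$ with $2\kappa>C_{\sigma_0}^2$, and put $k=\min(\kappa,\gamma/(2p))$. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals $1$ on the unit ball. Take
$$b=-\kappa x+u,\quad\sigma=\sigma_0(x),\quad f=|u-g(x)|^2,\quad g(x)=(\kappa-k)\chi(x/R)x,$$
with $U$ a closed ball containing the range of $g$. All assumptions hold with $\rho=0$ and $w=0$.

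We have $\langle\bar b(x),x\rangle\le-k|x|^2$. Moreover, $D\bar b$ is bounded uniformly in $R$ and equals $-kI$ for $|x|\le R$. So, with constants independent of $R$,
$$\mathcal G|z|^{-p}\le\big(-\gamma/2+C1_{\{|x|>R\}}\big)|z|^{-p},\qquad\mathcal GW\le C-c|x|W.$$
The noises of $Y$ and $Z$ are uncorrelated, so no mixed term appears when $\mathcal G$ is applied to $\varphi=(1+\eta W(x))|z|^{-p}$. Choose $\eta>0$ with $C\eta\le\gamma/4$. Then choose $R$ such that $c\eta|x|W\ge C(1+\eta W)$ for $|x|>R$. We obtain $\mathcal G\varphi\le-\gamma\varphi/4$.

Hence $\Lambda(p)<0$ and $p_*>p$. Theorem \ref{th2} gives the result.
\end{proof}

\begin{remark}
In the problem of Theorem \ref{th4}{\rm(i)}, two states with the same control approach each other exactly like $e^{-kt}$. Nevertheless, the loss is polynomial for all $k<3/(2(n+2))$. We have not determined the exponent for a general two-player game or for general one-player problems with additive noise. For these, Theorem \ref{th1} is our only general bound.
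\end{remark}

\section{Appendix: A finite horizon strategy}

An element of $\mathcal A$ acts on whole processes and need not be a function of the observed record. We construct one that is, using the time discretisation of \cite{FS}.

\begin{lemma}\label{app}
Assume {\rm(H1)--(H3)}. For every integer $N\ge1$ there is a strategy $\alpha_N$ such that $\alpha_N(v)_t$ is a fixed Borel function of $t$ and $(\mathcal R_{s\wedge t})_{s\le N}$, and
$$N\,J(N,0,\alpha_N(v),v)\le\rho N+C\qquad\text{for all }v\in\mathcal V.$$
The constant $C$ does not depend on $N$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the countable set of maps $\psi:V\to U$ that are constant on the cells of one of our partitions and take values in a fixed countable dense subset of $U$. For every continuous $h$ on $U\times V$, uniform continuity gives $\inf_{\psi\in\mathcal P}\sup_vh(\psi(v),v)=\sup_v\inf_uh(u,v)$.

Let $\theta=N/k$ with $k$ an integer. For Lipschitz $\varphi$ put
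$$S\varphi(x)=\inf_{\psi\in\mathcal P}\sup_{v\in\mathcal V}E\Big[\int_0^\theta(f(X_t,\psi(v_t),v_t)-\rho)dt+\varphi(X_\theta)\Big],$$
where $X$ solves \eqref{sde} with $u=\psi(v)$.

The operator $S$ is monotone and commutes with the addition of constants. It increases Lipschitz constants by at most $C_f\theta$. The usual estimate for the increments of $X$ then gives
$$|S^iw(x)-S^jw(x)|\le C_N(1+|x|)\sqrt{|i-j|\theta},\qquad i,j\le k.$$
For smooth $\varphi$ with bounded derivatives, It\^o's formula shows that
$$(S\varphi-\varphi)/\theta\to\sup_v\inf_uH(\cdot,D\varphi,D^2\varphi,u,v)-\rho$$
locally uniformly as $\theta\to0$.

By the convergence argument for monotone schemes \cite{BaS}, every limit of $(j\theta,x)\mapsto S^jw(x)$ is a viscosity solution of $\partial_t\varphi=\sup_v\inf_uH-\rho$ with initial value $w$. This problem has only one continuous solution of linear growth \cite[Theorem 5.3]{BL}, and $w$ is such a solution. We can therefore fix $k$ with $S^kw(0)\le w(0)+1$.

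At time $j\theta$, choose the first $\psi\in\mathcal P$ that is $1/k$-optimal in $S(S^{k-j-1}w)(X_{j\theta})$, and play $u_t=\psi(v_t)$ until time $(j+1)\theta$. This choice is Borel in $X_{j\theta}$. Successive conditioning gives
$$E\Big[\int_0^N(f-\rho)dt+w(X_N)\Big]\le w(0)+2.$$
Since $w$ is Lipschitz, Lemma \ref{le1} gives the stated inequality.

It remains to express the strategy through the record. For almost every $t$, the cells containing $v_t$ are read from the left derivatives of $\int_0^t1_{V_j}(v_s)ds$. So $\psi(v_t)$ is a Borel function of the record up to time $t$.

To compute $X_{(j+1)\theta}$, replace $v_t$ by a fixed point of its cell in the $i$-th partition, and apply Euler's scheme with step $\theta/i$. The result is a continuous function of $X_{j\theta}$ and of finitely many increments of the record. As $i\to\infty$, it converges in probability, uniformly in $v$ and locally uniformly in the starting point. Hence it converges almost surely along a subsequence that does not depend on $v$. By induction, each $X_{j\theta}$ is a fixed Borel function of the record up to time $j\theta$.
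\end{proof}

\end{document}
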